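\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\apoa}{\mathrm{APoA}}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}

\title{Equilibrium Selection in Large Coordination Games:\\
A Shared--Personalized Decomposition and the Average Price of Anarchy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many learning rules converge to an equilibrium in cooperative games, but little is known about which equilibrium they select. The average price of anarchy (APoA) measures this by comparing the optimal reward with the expected limit reward from a random start. In coordination games, bounds on it have been limited to two actions. In this paper, we determine its growth in pure coordination games with $N$ agents and $n$ actions, for all $q$-replicator dynamics. This family includes gradient ($q=0$), replicator ($q=1$) and log-barrier ($q=2$) dynamics. The analysis splits each policy into a {\it shared} part, driven by the common reward, and a {\it personalized} part, fixed by the initialization. With $k=N+q-2$, we show that the APoA is $(1+o(1))\big(\frac{\log n}{k\log\log n}\big)^k$ as $n\to\infty$ whenever $k>0$. In the one remaining case, two agents running gradient dynamics, it is bounded uniformly in $n$ and is below $2$ for all large $n$. For replicator dynamics we also give the regions of attraction in closed form, for every $N$ and $n$.
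\end{abstract}

\section{Introduction}

We consider a team of agents who are rewarded only when they all choose the same action, and who adjust their policies by a no-regret rule. Such pure coordination games, also called diagonal games, are a basic model of cooperative multi-agent learning \cite{claus}. Every action gives an equilibrium, and different actions pay different amounts. Convergence to an equilibrium therefore says little about the reward. Indeed, the price of anarchy \cite{kp}, which compares the optimum with the worst equilibrium, is unbounded already with two actions.

The {\it average price of anarchy} (APoA) \cite{pp} replaces the worst equilibrium by the expected limit reward from a uniformly random start. With two agents and two actions it is a small constant. We address the open question of whether it stays bounded as the number of actions grows, and how the answer depends on the learning rule.

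{\bf Related Works.}
Kleinberg, Piliouras and Tardos \cite{kpt} showed that multiplicative updates avoid unstable equilibria in congestion games, and can thereby beat worst-case bounds. Stability does not suffice in our setting, because every pure coordinated equilibrium is stable.

One line of work computes regions of attraction. Panageas and Piliouras \cite{pp} introduced the APoA and bounded it by about $1.21$ for replicator dynamics in $2\times2$ diagonal games. They also treated two-action games on star networks and some load balancing games. Mehta, Panageas and Piliouras \cite{mpp} obtained a similar constant in discrete time, and Zhang and Hofbauer \cite{zh} compared basins in $2\times2$ coordination games. The closest work is that of Sakos et al.\ \cite{sakos}, who studied the $q$-replicator family. For symmetric $2\times2$ coordination games in which the payoff-dominant equilibrium is also risk-dominant, they proved that gradient dynamics have APoA at most $2$ and outperform replicator dynamics. For diagonal games with more actions they reported experiments in which the APoA stays small, but proved no bound. Recently, Piliouras et al.\ \cite{pglm} showed that the APoA of small cost-minimization games can be made unbounded by translating the costs. Translations play no role here, since our smallest payoff is always zero.

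A second line of work concerns parameter sharing. Zeng, Chen, Garcia and Hong \cite{zeng} give each agent a policy with a shared part and a personalized part. They analyze it by following the shared part and bounding the consensus error separately. Their theorems concern stationary points, and they examine equilibrium selection only experimentally. Our decomposition resembles theirs, although we use none of their theorems.

Related mechanisms appear outside game theory. The conservation law in Section~\ref{sec:rule} is, for $q=0$, the balancedness property of homogeneous networks \cite{du}. A contrast between two and three or more factors occurs in incremental learning \cite{gissin}. In the tensor power method, the limit is also decided by a product of a coefficient and a power of the initial value \cite{tensor}. In our problem the simplex constraints couple the actions, and the main work is to control this coupling.

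{\bf Our Contributions.}
We observe that agents who learn independently still have a shared part and a personalized part, in suitable coordinates. For replicator dynamics this gives the regions of attraction exactly. For every other rule with $N+q>2$ it gives an asymptotic selection rule. From this we obtain the growth of the APoA, including its leading constant. In particular, the APoA of replicator dynamics is unbounded even with two agents. We then show that two-agent gradient dynamics have bounded APoA, so they are the only case in the family with this property. To our knowledge, these are the first such results for coordination games with arbitrarily many actions.

\section{Preliminaries}

In this section, we define the game, the dynamics and the APoA. There are $N\ge2$ agents and $n\ge2$ actions. Each agent receives $u_a$ if all agents choose action $a$, and $0$ if they disagree. Agent $i$ plays a distribution $x_i=(x_{ia})_a$. The expected reward and its partial derivatives are
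\[
J(x):=\sum_a u_a\prod_j x_{ja},\qquad v_{ia}(x):=u_a\prod_{j\ne i}x_{ja}.
\]

Fix $q\ge0$. Let $g(x):=x^{1-q}/(1-q)$, with $g(x):=\log x$ if $q=1$. Let $f$ be the inverse of $g$, extended by $0$ on $(-\infty,0]$ if $q<1$ and by $+\infty$ on $[0,\infty)$ if $q>1$. The {\it $q$-replicator dynamics} are continuous-time follow-the-regularized-leader with this link \cite{ms}:
\begin{equation}\label{eq:ftrl}
x_{ia}=f(\theta_{ia}-\nu_i),\qquad \dot\theta_{ia}=v_{ia}(x),\qquad \theta_{ia}(0)=g(x_{ia}(0)).
\end{equation}
Here $\nu_i$ is the unique number for which $\sum_a x_{ia}=1$, so $\nu_i(0)=0$. Equivalently, $x_i$ maximizes $\langle\theta_i,x\rangle-\sum_a h(x_a)$ over the simplex, where $h'=g$. Since $h''\ge1$ on $(0,1]$, the policy $x_i$ is a Lipschitz function of $\theta_i$. The normalizer $\nu_i$ is $1$-Lipschitz in the maximum norm. Thus \eqref{eq:ftrl} has a unique global solution. With the convention $0^0=0$, for almost every $t$,
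\begin{equation}\label{eq:qrd}
\dot x_{ia}=x_{ia}^q(v_{ia}-\lambda_i),\qquad
\lambda_i:=\dot\nu_i=\frac{\sum_a x_{ia}^qv_{ia}}{\sum_a x_{ia}^q}\ge0,\qquad
\dot J=\sum_{i,a}x_{ia}^q(v_{ia}-\lambda_i)^2 .
\end{equation}
The first equation is the form studied in \cite{sakos}. For $q<1$ a probability can reach zero, and \eqref{eq:ftrl} specifies how the path continues.

\begin{assumption}[Payoffs]\label{as:u}
We have $u\in(0,1]^n$, and $u_{a^\star}=1$ for some action $a^\star$.
\end{assumption}

\begin{assumption}[Initialization and Sharing]\label{as:init}
The agents are partitioned into $G$ groups. The groups draw independent initial policies, uniformly from the simplex. All members of a group start from the group's policy.
\end{assumption}

Assumption~\ref{as:u} is a normalization. The standard definition of the APoA is the case $G=N$. By symmetry, members of a group keep equal parameters forever, so $G<N$ models parameter sharing.

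Since $J$ is nondecreasing, $W:=\lim_{t\to\infty}J(x(t))$ exists. We define
\[
\apoa_q(N,n):=\sup_u\frac{1}{\EE[W]} .
\]
Almost surely all agents converge to one action $w$, the {\it winner}, so that $W=u_w$ (Lemma~\ref{lem:pure} in Appendix~\ref{app:aux}).

We realize the initialization as $x_{ia}(0)=E_{ia}/\sum_bE_{ib}$. The $E_{ia}$ are standard exponential variables, equal within a group and otherwise independent. We write $E_a:=(E_{ia})_{i\le N}$. For a vector $e$ that is constant on groups, $|e|$ denotes the sum of one entry from each group. Throughout,
\[
k:=N+q-2,\qquad L:=\log n .
\]

\section{The Shared--Personalized Decomposition}

\subsection{The Decomposition}

Let $H(x):=x^{2-q}/(2-q)$, with $H(x):=\log x$ if $q=2$. By \eqref{eq:qrd}, $\frac{d}{dt}H(x_{ia})=x_{ia}v_{ia}-\lambda_ix_{ia}$. The product $x_{ia}v_{ia}$ is the same for all agents. Hence
\begin{equation}\label{eq:split}
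H(x_{ia}(t))=\underbrace{\sigma_a(t)}_{\text{shared}}+\underbrace{H(x_{ia}(0))}_{\text{personalized}}-\int_0^t\lambda_ix_{ia}\,ds,
\qquad \sigma_a(t):=\int_0^tu_a\prod_jx_{ja}\,ds .
\end{equation}
The integral of $\lambda_ix_{ia}$ plays the role of a consensus error. It is the only increment that differs between agents, and the only term through which different actions interact.

\subsection{The Selection Rule}\label{sec:rule}

If we drop that integral, each action follows, at speed $u_a$, the {\it free system}
\begin{equation}\label{eq:free}
\dot y_i=y_i^q\prod_{j\ne i}y_j,\qquad y(0)=z\in(0,\infty)^N .
\end{equation}
Its solution $y(t;z)$ satisfies $H(y_i)=H(z_i)+\sigma$ for one scalar $\sigma$ with $\dot\sigma=\prod_jy_j$. For $k>0$, its largest coordinate blows up at the finite time
\begin{equation}\label{eq:tau}
\tau(z):=\int_0^\infty\frac{d\sigma}{\prod_iH^{-1}(H(z_i)+\sigma)} ,
\end{equation}
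where $H^{-1}:=\infty$ on $[0,\infty)$ if $q>2$. This suggests that the winner is the action that blows up first.

To state this rule, let $\tau_0$ be the infimum of $\tau(e)$ over positive $e$ that are constant on groups and have $|e|=1$. It is positive by Lemma~\ref{lem:free}. Define the {\it strength} and the {\it index} of action $a$ by
\[
R_a:=\big(\tau_0/\tau(E_a)\big)^{1/k},\qquad S_a:=u_a^{1/k}R_a .
\]
A larger index means an earlier blow-up. We call $a$ {\it $\delta$-regular} if $\min_iE_{ia}\ge\delta$.

\section{Theoretical Results}

In this section, we first identify the winner and then compute the APoA. Assumptions~\ref{as:u}--\ref{as:init} are in force. Unless stated otherwise, $N$, $q$ and the groups are fixed, and all estimates are uniform in $u$.

For replicator dynamics the selection rule is exact. The proof is in Appendix~\ref{app:rd}.

\begin{proposition}\label{prop:rd}
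Let $q=1$. From any interior starting point, the policies converge to the action that minimizes
\[
\frac1{u_a}\int_0^\infty\frac{d\sigma}{\prod_i\big(x_{ia}(0)+\sigma\big)},
\]
provided that the minimizer is unique.
\end{proposition}

With two agents, the winner thus maximizes $u_a$ times the logarithmic mean of $x_{1a}(0)$ and $x_{2a}(0)$. For $q\ne1$ the actions do not decouple exactly, but the rule holds up to a small error. The proof is in Appendix~\ref{app:select}.

\begin{proposition}\label{prop:select}
Let $k>0$ and $\epsilon,\delta\in(0,1)$. There is $\kappa>0$ such that, for all large $n$, the following holds with probability at least $1-n^{-\kappa}$:
\[
S_w\ge(1-\epsilon)S_b\quad\text{for every $\delta$-regular action $b$ with } S_b\ge(2\tau_0)^{1/k}.
\]
\end{proposition}

When $k=0$, the free system is linear and grows at the exponential rate $u_a$. A better action then has time to overcome a poor start, if it survives the initial phase. The next result is proved in Appendix~\ref{app:gd}.

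\begin{proposition}\label{prop:gd}
Let $N=2$, $q=0$ and $\epsilon\in(0,1/4)$. Let $c$ be the $\lceil n^{1-\epsilon}\rceil$-th largest payoff. With probability $1-o(1)$, both of the following hold:
\begin{enumerate}
\item[(i)] $W>(1-3\epsilon)c$;
\item[(ii)] if $c\le3/5$ and $|E_{a^\star}|/G\ge c/(1-c)^2+2\epsilon$, then $W>1-\epsilon$.
\end{enumerate}
\end{proposition}

Together these propositions yield the main result, which is proved in Appendix~\ref{app:main}.

\begin{theorem}[APoA of $q$-replicator dynamics]\label{thm:main}
Let $N\ge2$, $q\ge0$ and $k=N+q-2$.
\begin{enumerate}
\item[(a)] If $k>0$, then as $n\to\infty$,
\[
\apoa_q(N,n)=(1+o(1))\left(\frac{\log n}{k\log\log n}\right)^{k}.
\]
\item[(b)] If $k=0$, then $\sup_n\apoa_0(2,n)<\infty$ and $\limsup_{n\to\infty}\apoa_0(2,n)<1.93$.
\end{enumerate}
\end{theorem}

We make three remarks. First, the hard instance in (a) has one good action and $n-1$ equally poor ones. The luckiest poor action starts with strength about $\log n$, which usually outweighs its lower payoff. With two agents, gradient dynamics beat each fixed $q>0$ on its hard instance by an unbounded factor.

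Second, the leading term in (a) does not depend on $G$. Sharing parameters within groups, or among all agents, does not change it.

Third, part (b) extends the factor $2$ of \cite{sakos} to all sufficiently large diagonal games. For the remaining values of $n$ we prove only that some common constant works.

Proposition~\ref{prop:rd} also covers the opposite regime, in which the team is large. There the payoffs cease to matter. The proof is in Appendix~\ref{app:rd}.

\begin{corollary}[Many agents]\label{cor:many}
Let $q=1$ and $G=N$, and fix $n$. For each $u$, the law of the winner tends to the uniform law as $N\to\infty$. Moreover, $\apoa_1(N,n)\le n$ and $\lim_{N\to\infty}\apoa_1(N,n)=n$.
\end{corollary}

\section{Numerical Results}

The numbers in this section are evaluations of an exact formula, not simulations. Take $q=1$ and $G=1$, and let $u_a=4^{-(N-1)}$ for $a\ne a^\star$. By Proposition~\ref{prop:rd}, $a^\star$ wins when $E_{1a^\star}>\frac14\max_{a\ne a^\star}E_{1a}$. The maximum is distributed as a sum of independent exponentials with rates $1,\dots,n-1$. Hence $\PP(w=a^\star)=\prod_{j=1}^{n-1}\frac{4j}{4j+1}$.

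\begin{center}
\begin{tabular}{lcccc}
\toprule
$n$ & $2$ & $20$ & $100$ & $10^4$\\
\midrule
$\PP(w=a^\star)$ & 0.80 & 0.43 & 0.29 & 0.09\\
$1/\EE[W]$ for $N=2$ & 1.2 & 1.7 & 2.1 & 3.1\\
$1/\EE[W]$ for $N=3$ & 1.2 & 2.1 & 3.0 & 6.8\\
\bottomrule
\end{tabular}
\end{center}

The growth is slow enough to be missed in experiments on small games.

\section{Conclusion}

We split the policies of learning agents into a shared part and a personalized part, and used this to determine how the APoA of pure coordination games grows. Among the $q$-replicator dynamics, it is bounded in the number of actions exactly for two agents running gradient dynamics. The best constant in that case remains open, as does the effect of sampled gradients.

\newpage
\appendix

\section{Auxiliary Lemmas}\label{app:aux}

The first lemma is of a standard type \cite{kpt,pp,sakos}. We include a proof that covers all $q$ and all partitions into groups.

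\begin{lemma}\label{lem:pure}
Almost surely there is an action $w$ such that $x_{iw}(t)\to1$ for every $i$.
\end{lemma}

\begin{lemma}\label{lem:free}
Let $k>0$, $z\in(0,\infty)^N$ and $m:=\max_iz_i$.
\begin{enumerate}
\item[(a)] The function $\tau$ is nonincreasing in each coordinate, $\tau(\rho z)=\rho^{-k}\tau(z)$, and $m^{-k}/k\le\tau(z)\le(\min_iz_i)^{-k}/k$.
\item[(b)] If $t\le(1-\epsilon)\tau(z)$, then $\max_iy_i(t;z)\le Cm$, where $C$ depends only on $\epsilon,N,q$.
\item[(c)] If $q>1$ and $\tau(z)\le2$, then $\min_iz_i\ge c\min\{m^{-(N-1)/(q-1)},m^{1-k}\}$, where $c>0$ depends only on $N,q$.
\end{enumerate}
\end{lemma}

For large $n$ we use the rescaled policies $z_{ia}(t):=n\,x_{ia}(n^kt)$ and write $z_a:=(z_{ia})_i$. Equations \eqref{eq:ftrl}--\eqref{eq:split} hold with $z$ in place of $x$, except that now $\sum_az_{ia}=n$. Whenever we work with $z$, the symbols $v,\lambda,\nu,\sigma$ refer to this rescaled system. In particular,
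\begin{equation}\label{eq:int}
z_{ia}(t)=f\Big(g(z_{ia}(0))+\int_0^tv_{ia}\,ds-\nu_i(t)\Big).
\end{equation}
Both $\nu_i(t)$ and $\Phi(t):=J(z(t))$ are nondecreasing, and $\nu_i(0)=0$.

\begin{lemma}\label{lem:comp}
Fix an action $a$ and let $y_{ia}(t):=y_i(u_at;z_a(0))$.
\begin{enumerate}
\item[(a)] While this free solution exists, $z_{ia}(t)\le y_{ia}(t)$ and $g(z_{ia}(0))+\int_0^tv_{ia}\,ds\le g(y_{ia}(t))$.
\item[(b)] If $k>0$ and $z'\in(0,\infty)^N$ satisfies $g(z_i')<g(z_{ia}(0))-\nu_i(t)$ for all $i$, then $u_at<\tau(z')$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item[(a)] For $r\ge0$, we have $e^{-r}\le\PP(|E_a|\ge r)\le(1+r)^{G-1}e^{-r}$. If $k>0$, then $R_a$ has no atoms and obeys the same two bounds.
\item[(b)] If an event $\mathcal I$ is preserved by increasing the entries of $E_a$, then $\PP(\mathcal I\text{ and $a$ is $\delta$-regular})\ge e^{-G\delta}\PP(\mathcal I)$.
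\item[(c)] With probability $1-O(n^{-1/3})$, we have $|\frac1n\sum_aE_{ia}-1|\le n^{-1/3}$ and $E_{ia}\le3L$ for all $i,a$. On this event, for large $n$, $z_{ia}(0)=(1+O(n^{-1/3}))E_{ia}\le4L$.
\end{enumerate}
\end{lemma}

The last lemma is deterministic, and it is the main step. It shows that an action that is late in the free system never recovers in the true system.

\begin{lemma}\label{lem:race}
Let $k>0$ and $\beta:=\min\{1/2,k/(4N)\}$. Fix $\epsilon\in(0,1/4)$ and $\delta,C_0>0$. Write $m_a:=\max_iz_{ia}(0)$ and $\tau_a:=\tau(z_a(0))/u_a$. Let $b$ be an action and $B:=\{a:\tau_a\le(1+3\epsilon)\tau_b\}$. Suppose that:
\begin{enumerate}
\item[(R1)] $\max_am_a\le4L$, $\sum_am_a^{k+1}\le C_0n$, and each agent has at least $n/3$ actions with $z_{ia}(0)\ge1$;
\item[(R2)] $u_a\tau_b\le C_0L^{-k}$ for all but at most $\lceil\sqrt n\rceil$ actions;
\item[(R3)] $|B|\le n^\beta$;
\item[(R4)] $\tau_b\le1$ and $\min_iz_{ib}(0)\ge\delta$.
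\end{enumerate}
If $n\ge n_0(N,q,\epsilon,\delta,C_0)$, then no action outside $B$ is the winner.
\end{lemma}

\section{Proofs of Lemmas \ref{lem:pure}--\ref{lem:prob}}

\begin{proof}[Proof of Lemma~\ref{lem:pure}]
{\bf Step 1: convergence.} Let $\Delta(x):=\sum_{i,a,b}(x_{ia}x_{ib})^{q+1}(v_{ia}-v_{ib})^2$. By \eqref{eq:qrd}, $\Delta\le4\dot J$. Thus $\Delta(x(t))$ is integrable and Lipschitz in $t$, so it tends to zero. At any limit point we therefore have $v_{ia}=J\ge J(x(0))>0$ whenever $x_{ia}>0$.

It follows that all agents have the same support $F$. Since $x_{ia}J=u_a\prod_jx_{ja}$, they have the same policy $p$, and $p_a\propto u_a^{-1/(N-1)}$ on $F$. There are finitely many such points and the limit set is connected, so $x(t)$ converges.

{\bf Step 2: mixed limits have probability zero.} Suppose $|F|\ge2$ and fix $a_0\in F$. Let $V$ be the invariant space of parameters that are equal within groups. Let $\mathcal C_\delta\subset V$ be the convex set on which, for all $i$,
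\[
|\theta_{ia}-\theta_{ia_0}-g(p_a)+g(p_{a_0})|\le\delta\quad(a\in F),\qquad \theta_{ib}-\theta_{ia_0}\le-1/\delta\quad(b\notin F).
\]
A path converging to $p$ eventually stays in $\mathcal C_\delta$, because $v_{ib}-v_{ia_0}$ has a negative limit for $b\notin F$.

On $\mathcal C_\delta$ we have $x_{ib}\le f(g(1)-1/\delta)$ for $b\notin F$. Hence the policies on $\mathcal C_\delta$ tend uniformly to $p$ as $\delta\to0$. For $q=0$ their support is exactly $F$ once $\delta$ is small. So the Jacobian of $\theta_i\mapsto x_i$ tends uniformly to
\[
\Sigma:=\mathrm{diag}(p^q)-p^q(p^q)^\top\Big/\sum_ap_a^q ,
\]
and the Jacobian of the vector field $\theta\mapsto v(x(\theta))$ tends uniformly to a linear map $A$ on $V$. On vectors that are equal for all agents and supported on $F$, the map $A$ acts as $(N-1)\,\mathrm{diag}(u_ap_a^{N-2})\,\Sigma$. This is a positive diagonal matrix times a nonzero positive semidefinite matrix, so it has a positive eigenvalue.

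Write $V=V_+\oplus V_0$, where $V_+\neq\{0\}$ corresponds to the eigenvalues of $A$ with positive real part and $V_0$ to the others. By the Jordan form, there are $\alpha>0$ and an inner product making these spaces orthogonal, with $\langle d,Ad\rangle\ge3\alpha\|d\|^2$ on $V_+$ and $\langle d,Ad\rangle\le\alpha\|d\|^2$ on $V_0$. Choose $\delta$ so that the Jacobian is within $\alpha$ of $A$ on $\mathcal C_\delta$. The difference $d=d_++d_0$ of two paths that stay in $\mathcal C_\delta$ then satisfies
\[
\tfrac{d}{dt}\big(\|d_+\|^2-\|d_0\|^2\big)\ge4\alpha\big(\|d_+\|^2-\|d_0\|^2\big).
\]
The vector field is bounded, so $d$ grows at most linearly. This forces $\|d_+\|\le\|d_0\|$. The starting points of such paths thus lie on a Lipschitz graph over $V_0$, which is a null set.

The flow maps at integer times are bi-Lipschitz. Hence the set of all parameters whose path converges to $p$ is null. This set is invariant under adding a constant to the parameters of a group. For each group, $(x,s)\mapsto g(x)+s\mathbf 1$ is a diffeomorphism from the open simplex times $\mathbb R$ onto an open subset of $\mathbb R^n$. By Fubini's theorem, the corresponding initial policies form a null set.
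\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:free}]
(a) Monotonicity follows from \eqref{eq:tau}, and homogeneity from $y(t;\rho z)=\rho\,y(\rho^kt;z)$. On the diagonal, \eqref{eq:free} reads $\dot y=y^{k+1}$, so $\tau(\rho\mathbf 1)=\rho^{-k}/k$. This gives the two bounds.

(b) We have $\tau(y(t))=\tau(z)-t\ge\epsilon\tau(z)$. If $q<2$, part (a) gives $\min_iy_i\le\epsilon^{-1/k}m$. The differences $H(y_i)-H(y_j)$ are conserved, so $(\max_iy_i)^{2-q}\le(\min_iy_i)^{2-q}+m^{2-q}$. If $q=2$, then $y=e^\sigma z$, and homogeneity gives $e^\sigma\le\epsilon^{-1/k}$. If $q>2$, then $\sigma$ is convex in $t$ and rises from $0$ to $-H(m)$ on $[0,\tau(z)]$. Hence $H(\max_iy_i)\le\epsilon H(m)$, that is, $\max_iy_i\le\epsilon^{-1/(q-2)}m$.

(c) Fix $j$ and stop at the first time when $y_j=2z_j$ or $\max_iy_i=2m$. This time is below $2$. In the first case, \eqref{eq:free} gives $z_j\le2(2z_j)^q(2m)^{N-1}$. Otherwise some coordinate other than $j$ has grown by at least $m$, so $m\le2(2m)^k(2z_j)$. Either inequality implies the claim.
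\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
The function $\tilde y(s):=y(u_as;z')$ satisfies $g(\tilde y_i(s))=g(z_i')+u_a\int_0^s\prod_{j\ne i}\tilde y_j$.

For (a), take $z'=\rho z_a(0)$ with $\rho>1$. If $z_{ja}\le\tilde y_j$ on $[0,s]$ for all $j$, then \eqref{eq:int} and $\nu_i\ge0$ give $z_{ia}(s)<\tilde y_i(s)$ for all $i$. So no first crossing occurs. Letting $\rho\downarrow1$ gives the first claim, and integrating gives the second.

For (b), the same argument shows that $z_{ia}>\tilde y_i$ up to time $t$, as long as $\tilde y$ exists. Since $z_{ia}\le n$, the solution $\tilde y$ cannot blow up by time $t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
(a) The variable $|E_a|$ has the Gamma$(G)$ law, which gives the first claim. The function $R(e):=(\tau_0/\tau(e))^{1/k}$ is nondecreasing and homogeneous of degree one, with supremum $1$ on $\{|e|=1\}$. Each of its level sets meets each ray once, so $R_a$ has no atoms. Also $R_a\le|E_a|$, which gives the upper bound. For $|e|=1$, the event $E_a\ge re/R(e)$ has probability $\exp(-r/R(e))$ and implies $R_a\ge r$. Letting $R(e)\to1$ gives the lower bound.

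(b) Regularity has probability $e^{-G\delta}$. Conditionally on it, $E_a$ has the law of $E_a+\delta\mathbf 1$.

(c) This follows from Chebyshev's inequality and a union bound.
\end{proof}

\section{Proof of Lemma \ref{lem:race}}

The proof has four steps. We show that the actions outside $B$ gain little mass, that $B$ gains much more, that the reward then jumps, and that the jump cannot be undone.

Set $T:=(1+2\epsilon)\tau_b\le2$. Fix $\gamma$ with $\max\{0,q-1\}<\gamma<k$, and set $\nu_*:=L^{-\gamma}$. For $a\in B$ we have $\tau_a\le2\tau_b$, so Lemma~\ref{lem:free}(a) gives $u_a\tau_b\ge(4L)^{-k}/(2k)$. Also $\tau(z_a(0))\le\tau_a\le2$. Using $u_a,\tau_b\le1$ and Lemma~\ref{lem:free}(c), we obtain for all $a\in B$
\begin{equation}\label{eq:polylog}
u_a\ge n^{-o(1)},\qquad \tau_b\ge n^{-o(1)},\qquad\text{and, if $q>1$,}\quad \min_jz_{ja}(0)\ge n^{-o(1)} .
\end{equation}

\noindent{\bf Step 1: late actions gain little.}
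For $a\notin B$ we have $T\le\frac{1+2\epsilon}{1+3\epsilon}\tau_a$. By Lemmas~\ref{lem:free}(b) and \ref{lem:comp}(a), there is a constant $C_1$ such that $z_{ia}\le y_{ia}\le C_1m_a$ on $[0,T]$. Therefore
\[
\int_0^Tz_{ia}^qv_{ia}\,dt\le y_{ia}(T)-y_{ia}(0)\le\min\big\{C_1m_a,\ u_aT(C_1m_a)^{k+1}\big\}.
\]
Use the first bound for the exceptional actions in (R2), and the second for the others. By (R1), for every $i$,
\begin{equation}\label{eq:gain}
\sum_{a\notin B}\int_0^Tz_{ia}^qv_{ia}\,dt=O(\sqrt n\,L)+O(nL^{-k})=o(n\nu_*).
\end{equation}

\noindent{\bf Step 2: some agent moves mass into $B$.}
Let $t_0$ be the first time when $\max_i\nu_i=\nu_*$, and let $\rho:=(1+\epsilon)^{-1/k}$. For $z\in[\delta,4L]$ and large $n$, the choice of $\gamma$ gives
\[
g(z)-g(\rho z)=(g(1)-g(\rho))\,z^{1-q}>\nu_* .
\]
Apply Lemma~\ref{lem:comp}(b) to action $b$ with $z'=\rho z_b(0)$. It shows that $t_0$ is finite and $t_0<\tau(z')/u_b=(1+\epsilon)\tau_b$.

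Let $i_0$ be an agent with $\nu_{i_0}(t_0)=\nu_*$. By (R1) and (R3), at least $n/4$ actions outside $B$ have $z_{i_0a}(0)\ge1$. By \eqref{eq:int}, they satisfy $z_{i_0a}\ge f(g(1)-\nu_*)\ge1/2$ on $[0,t_0]$. Now integrate \eqref{eq:qrd} and use \eqref{eq:gain}. For all $t\in[t_0,T]$,
\begin{equation}\label{eq:mass}
\sum_{a\in B}z_{i_0a}(t)\ge\sum_{a\notin B}\big(z_{i_0a}(0)-z_{i_0a}(t)\big)\ge2^{-q-2}n\nu_*-o(n\nu_*)\ge nL^{-k}.
\end{equation}

\noindent{\bf Step 3: the reward jumps.}
Let $D:=n^{\max\{0,1-q\}}$. We claim that, for some constant $c_0>0$,
\begin{equation}\label{eq:jump}
\Phi(T)\ge D\,n^{1+c_0}.
\end{equation}

{\it Case $q\le1$.} Here $\beta<1/4$. By \eqref{eq:mass} and (R3), some $a\in B$ has $z_{i_0a}(t_0)\ge Z:=n^{1-2\beta}$. Let $t_1\le t_0$ be the first time when $\max_jz_{ja}=Z$. Applying \eqref{eq:split} to an agent attaining this maximum shows that the shared part is large: $\sigma_a(t_1)\ge H(Z)-H(4L)$. For any agent $j$, the error term in \eqref{eq:split} is at most $Z\nu_*$. Since $H\ge0$ and $H(Z)\ge Z/2$,
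\[
H(z_{ja}(t_1))\ge\sigma_a(t_1)-Z\nu_*\ge(1-o(1))H(Z).
\]
Thus $z_{ja}(t_1)\ge Z/2$ for all $j$. By \eqref{eq:polylog},
\[
\Phi(T)\ge\Phi(t_1)\ge u_a(Z/2)^N\ge n^{N-k/2-o(1)}=D\,n^{1+k/2-o(1)} .
\]

{\it Case $q>1$.} Let $\eta:=\min\{1,q-1\}/(4N)\le1/8$. Suppose first that $\nu_j(T)\le n^\eta$ for all $j$. By \eqref{eq:int},
\[
z_{ja}(t)^{1-q}\le z_{ja}(0)^{1-q}+(q-1)n^\eta\qquad(t\le T).
\]
With \eqref{eq:polylog}, this gives $z_{ja}(t)\ge n^{-1/(4N)-o(1)}$ for all $j$ and all $a\in B$. Fix $j\ne i_0$. Using \eqref{eq:polylog}, \eqref{eq:mass} and $T-t_0\ge\epsilon\tau_b$, we get
\[
\sum_{a\in B}\int_0^Tv_{ja}\,dt\ge n^{3/4-o(1)} .
\]
On the other hand, $g$ is negative, so \eqref{eq:int} gives $\int_0^Tv_{ja}\,dt\le\nu_j(T)-g(z_{ja}(0))\le n^{\eta+o(1)}$ for $a\in B$. By (R3), the same sum is at most $n^{5/8+o(1)}$, a contradiction.

Hence $\nu_j(T)>n^\eta$ for some $j$. Put $\zeta_a(s):=f(g(z_{ja}(0))-s)$. Then $z_{ja}(T)\ge\zeta_a(\nu_j(T))$ and $\frac d{ds}H(\zeta_a)=-\zeta_a$. Summing \eqref{eq:split} over all actions,
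\[
T\Phi(T)\ge\int_0^T\Phi\,dt=n\nu_j(T)+\sum_a\big[H(z_{ja}(T))-H(z_{ja}(0))\big]\ge\int_0^{\nu_j(T)}\Big(n-\sum_a\zeta_a(s)\Big)ds .
\]
The last integrand is nonnegative. It is at least $n/2$ for $s\ge-g(1/2)$, because $\zeta_a(s)\le f(-s)$. This proves \eqref{eq:jump} with $c_0=\eta/2$.

\medskip
\noindent{\bf Step 4: late actions never recover.}
Let $K:=4C_1L$, so that $z_{ia}\le y_{ia}\le K$ on $[0,T]$ for $a\notin B$. Suppose that $t_2>T$ is the first time when $z_{ia'}=2K$ for some agent $i$ and some $a'\notin B$.

On $[T,t_2]$, the actions outside $B$ contribute at most $n(2K)^N$ to $\Phi$. By \eqref{eq:jump}, those in $B$ contribute at least $Dn^{1+c_0}/2$. Summing \eqref{eq:split} over $B$ gives
\[
n\nu_i(t_2)\ge\tfrac12Dn^{1+c_0}(t_2-T)-\sum_{a\in B}\big[H(z_{ia}(t_2))-H(z_{ia}(0))\big].
\]
The last sum is at most $Dn^{1+o(1)}$. For $q\le1$, this follows from $0\le H(z)\le Dz$ on $[0,n]$. For $q>1$, it follows from \eqref{eq:polylog} and the concavity bound $H(z)-H(z_0)\le z_0^{1-q}z$. Since $D\ge1$,
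\[
t_2-T\le2n^{-c_0}\big(\nu_i(t_2)+n^{o(1)}\big).
\]
Now \eqref{eq:int} and Lemma~\ref{lem:comp}(a) yield
\[
g(2K)\le g(K)+(2K)^{N-1}(t_2-T)-\nu_i(t_2)\le g(K)+n^{-c_0+o(1)} .
\]
But $g(2K)-g(K)=(g(2)-g(1))K^{1-q}\ge n^{-o(1)}$, a contradiction. So every $a\notin B$ satisfies $z_{ia}\le2K<n$ forever, and it is not the winner. \qed

\section{Proofs of Proposition \ref{prop:rd} and Corollary \ref{cor:many}}\label{app:rd}

\begin{proof}[Proof of Proposition~\ref{prop:rd}]
For $q=1$ we have $\lambda_i=J$ for every $i$, so one integrating factor removes the error term for all agents. Let $\rho(t):=\exp\int_0^tJ$. Then
\[
\tfrac d{dt}(\rho x_{ia})=\rho^{1-N}u_a\prod_j(\rho x_{ja}).
\]
The right side does not depend on $i$. Hence $\rho x_{ia}=x_{ia}(0)+\tilde\sigma_a$ for a nondecreasing shared part $\tilde\sigma_a$, and $\rho=1+\sum_a\tilde\sigma_a$. Separating variables gives, for every $a$,
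\[
\frac1{u_a}\int_0^{\tilde\sigma_a(t)}\frac{d\sigma}{\prod_j(x_{ja}(0)+\sigma)}=s(t):=\int_0^t\rho^{1-N}.
\]
Let $\tau_a$ be the quantity in the proposition. The display shows that $s(\infty)\le\tau_a$, with equality exactly when $\tilde\sigma_a\to\infty$. Since $J\ge J(x(0))>0$, we have $\rho\to\infty$, so equality holds for some $a$. This $a$ must be the unique minimizer, and all other $\tilde\sigma_b$ stay bounded. Thus $x_{ia}\to1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:many}]
Write $x_a:=(x_{ia}(0))_i$. For $q=1$, the function $\tau$ is strictly decreasing in each coordinate. Moving one agent's mass between two actions therefore breaks a tie between them, so ties have probability zero. By exchangeability, $a^\star$ minimizes $\tau(x_a)$ with probability $1/n$, and in that case it wins. Hence $\apoa_1(N,n)\le n$.

Next,
\[
\tau(x_a)\prod_ix_{ia}(0)=\int_0^\infty\prod_i\Big(1+\frac\sigma{x_{ia}(0)}\Big)^{-1}d\sigma\in\Big[\frac{\min_ix_{ia}(0)}{N-1},\ \frac1{N-1}\Big].
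\]
With probability tending to one, all $x_{ia}(0)$ exceed $N^{-2}$. Then $\log(\tau(x_a)/u_a)=-\sum_i\log x_{ia}(0)+O(\log N)$. For $a\ne b$, the variable $N^{-1/2}\sum_i\log(E_{ia}/E_{ib})$ has a nondegenerate normal limit. So, with probability tending to one, the winner is $\arg\max_a\prod_ix_{ia}(0)$, which is uniformly distributed. Hence $\EE[W]\to\frac1n\sum_au_a$. Taking $u_a$ arbitrarily small for $a\ne a^\star$ finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:select}}\label{app:select}

Let $\hat\tau_a:=\tau(E_a)/u_a=\tau_0S_a^{-k}$, and let $b$ minimize $\hat\tau_a$ among the $\delta$-regular actions. It suffices to prove the following for every sufficiently small $\epsilon$: outside an event of polynomially small probability, $\hat\tau_b\le1/2$ implies $\hat\tau_w\le(1+4\epsilon)\hat\tau_b$.

We work on the event of Lemma~\ref{lem:prob}(c). There, Lemma~\ref{lem:free}(a) gives $\tau_a=(1+o(1))\hat\tau_a$ uniformly in $a$. Hence $\hat\tau_b\le1/2$ implies (R4) with $\delta/2$ in place of $\delta$. Moreover,
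\begin{equation}\label{eq:B}
B\subseteq\{a:\hat\tau_a\le(1+4\epsilon)\hat\tau_b\}.
\end{equation}
By Lemmas~\ref{lem:pure} and \ref{lem:race}, it remains to check (R1)--(R3).

{\it Condition (R1).} The variables $\max_iE_{ia}$ are i.i.d.\ with all moments finite, and $\PP(E_{ia}\ge1.01)>1/3$. By Chebyshev's inequality, (R1) fails with probability $O(1/n)$ for a suitable $C_0$.

{\it Condition (R2).} Take the $\lceil\sqrt n\rceil$ actions with the largest payoffs. Each has all entries of $E_a$ at least $L/(4G)$ with probability $n^{-1/4}$. So one of them, say $a'$, has this property, except with probability $\exp(-n^{1/4})$. It is $\delta$-regular. Every action $a$ outside this top set then satisfies
\[
u_a\hat\tau_b\le u_{a'}\hat\tau_{a'}=\tau(E_{a'})\le(4G/L)^k/k .
\]

{\it Condition (R3).} The function $p(s):=\sum_a\PP(\hat\tau_a\le s)$ is continuous and increases from $0$ to $n$. Choose $s_0$ with $p(s_0)=n^{\beta/4}$. By independence and Lemma~\ref{lem:prob}(b), we have $\hat\tau_b\le s_0$, except with probability $\exp(-e^{-G\delta}n^{\beta/4})$.

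Let $\rho:=(1+4\epsilon)^{1/k}$. The inequality $\hat\tau_a\le(1+4\epsilon)s_0$ is equivalent to $\tau(\rho E_a)\le u_as_0$. At a point $e$, the density of $\rho E_a$ is at most $\exp((1-1/\rho)|e|)$ times that of $E_a$. For $|e|\le3GL\rho$ this factor is at most $n^{3G(\rho-1)}$. Therefore, for small $\epsilon$,
\[
\EE\,\#\{a:\hat\tau_a\le(1+4\epsilon)s_0,\ |E_a|\le3GL\}\le n^{3G(\rho-1)}p(s_0)\le n^{\beta/2}.
\]
On our event every action has $|E_a|\le3GL$. By \eqref{eq:B} and Markov's inequality, (R3) holds outside a further event of probability $n^{-\beta/2}$. \qed

\section{Proof of Proposition \ref{prop:gd}}\label{app:gd}

Here $g(z)=z$. Write $\xi_{ia}:=z_{ia}(0)+\int_0^tv_{ia}\,ds-\nu_i$, so that $z_{ia}=\xi_{ia}^+$. A bar denotes the average over the two agents. Then $\bar\xi_a\le\bar z_a$, and
\begin{equation}\label{eq:avg}
\tfrac d{dt}\bar\xi_a=u_a\bar z_a-\bar\lambda .
\end{equation}

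\noindent{\bf Step 1: a lead held by better actions is permanent.}
Fix $r\in(0,1)$ and define
\[
M:=\max_{a:\,u_a>r}u_a\bar\xi_a,\qquad M':=\max_{b:\,u_b\le r}u_b\bar z_b .
\]
We claim that if $M>M'$ at some time, then $W>r$. If no payoff is at most $r$, there is nothing to prove.

Call an action {\it alive} if both agents give it positive probability. Some action is alive because $J>0$. Only alive actions contribute to the numerator of $\lambda_i$ in \eqref{eq:qrd}, and the denominator is at least their number. So $\bar\lambda$ is at most the mean of $u_a\bar z_a$ over the alive actions. For these actions $\bar z_a=\bar\xi_a$. Hence $\bar\lambda\le\max\{M,M'\}$.

At almost every time when $M>M'$, equation \eqref{eq:avg} now gives $\dot M\ge r(M-\bar\lambda)\ge0$. If the action $b$ attaining $M'$ is alive, then $\dot M'=u_b(M'-\bar\lambda)\le r(M-\bar\lambda)$. If it is not alive, then \eqref{eq:qrd} gives $\dot M'\le0$. Thus $M-M'$ never decreases once it is positive. A winner with $u_w\le r$ would force $\limsup M\le0<\lim M'$, which proves the claim.

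\medskip
\noindent{\bf Step 2: proof of (i).}
We work on the event of Lemma~\ref{lem:prob}(c), where $\bar z_a(0)=(1+o(1))|E_a|/G$. Let $\mathcal T$ consist of the $\lceil n^{1-\epsilon}\rceil$ actions with the largest payoffs. By Lemma~\ref{lem:prob}(a), with probability $1-o(1)$,
\[
\max_{a\in\mathcal T}|E_a|\ge(1-\tfrac32\epsilon)L,\qquad \max_a|E_a|\le(1+\epsilon)L .
\]
Since $(1-3\epsilon)(1+\epsilon)<1-2\epsilon$, Step 1 applies at time $0$ with $r=(1-3\epsilon)c$.

\medskip
\noindent{\bf Step 3: a bound on the normalizers.}
The Dvoretzky--Kiefer--Wolfowitz inequality \cite{massart} states that the empirical distribution function of $n$ i.i.d.\ samples is uniformly within $\eta$ of the true one, except with probability $2e^{-2n\eta^2}$. Take $\eta=n^{-1/3}$ and integrate the empirical tail of $(E_{ja})_a$ from $s$ to $3L$. Also note that $\frac1n\sum_a|z_{ja}(0)-E_{ja}|\le n^{-1/3}$. With probability $1-o(1)$, we obtain
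\begin{equation}\label{eq:dkw}
\frac1n\sum_a(z_{ja}(0)-s)^+\le e^{-s}+n^{-1/4}\qquad\text{for all $s\ge0$ and $j=1,2$.}
\end{equation}

Let $T:=(2/\epsilon)\log L$ and $t\le T$. Let $j$ be the agent other than $i$. Lemma~\ref{lem:comp}(a) gives
\[
\xi_{ia}(t)\le z_{ia}(0)\cosh(u_at)+z_{ja}(0)\sinh(u_at)-\nu_i(t).
\]
The actions in $\mathcal T$ therefore have total mass at most $4Le^T|\mathcal T|=o(n)$. Every other action has $u_a\le c$. For these, the first two terms are at most $e^{ct}$ times a convex combination of $z_{1a}(0)$ and $z_{2a}(0)$, with weights that do not depend on $a$. Sum the positive parts, and use convexity and \eqref{eq:dkw}:
\[
1=\frac1n\sum_a\xi_{ia}(t)^+\le\exp\big(ct-e^{-ct}\nu_i(t)\big)+o(1).
\]
Hence there is a sequence $\delta_n\downarrow0$ such that
\begin{equation}\label{eq:nu}
\nu_i(t)\le e^{ct}(ct+\delta_n)\qquad\text{for all }t\le T .
\end{equation}

\noindent{\bf Step 4: proof of (ii).}
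By \eqref{eq:avg}, $\frac d{dt}\bar\xi_{a^\star}\ge\bar\xi_{a^\star}-\bar\lambda$. Integrate this inequality, and then integrate by parts. Since the bound in \eqref{eq:nu} is increasing in $t$,
\begin{align*}
e^{-T}\bar\xi_{a^\star}(T)&\ge\bar z_{a^\star}(0)-e^{-T}\bar\nu(T)-\int_0^Te^{-t}\bar\nu(t)\,dt\\
&\ge\bar z_{a^\star}(0)-\int_0^\infty e^{-(1-c)t}(ct+\delta_n)\,dt
=\bar z_{a^\star}(0)-\frac c{(1-c)^2}-\frac{\delta_n}{1-c}.
\end{align*}
Under the hypothesis of (ii), this is at least $\epsilon$ for large $n$. Meanwhile, every $b$ with $u_b\le1-\epsilon$ satisfies $\bar z_b(T)\le4Le^{(1-\epsilon)T}=4e^T/L$. So Step 1 applies at time $T$ with $r=1-\epsilon$. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

For part (a), set $\ell:=k\log L$ and $c_*:=(\ell/L)^k=L^{-k+o(1)}$. We must show that $\inf_u\EE[W]=(1+o(1))c_*$. Fix $\epsilon\in(0,1/10)$ and $\delta\in(0,1)$. Since $\ell\to\infty$, the indices to which we apply Proposition~\ref{prop:select} exceed $(2\tau_0)^{1/k}$. Events of polynomially small probability change $\EE[W]$ by $o(c_*)$.

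\medskip
\noindent{\bf Step 1: a hard instance.}
Let $u_a:=(1+5\epsilon)^kc_*$ for all $a\ne a^\star$. By Lemma~\ref{lem:prob}(a)--(b), some $\delta$-regular $b\ne a^\star$ has $R_b\ge(1-\epsilon)L$, except with probability $\exp(-\Omega(n^\epsilon))$. Proposition~\ref{prop:select} then gives
\[
S_w\ge(1+5\epsilon)(1-\epsilon)^2\ell\ge(1+2\epsilon)\ell .
\]
Since $S_{a^\star}=R_{a^\star}$,
\[
\PP(w=a^\star)\le\PP\big(R_{a^\star}\ge(1+2\epsilon)\ell\big)+o(c_*)\le L^{-k(1+\epsilon)}+o(c_*)=o(c_*).
\]
Hence $\EE[W]\le(1+5\epsilon)^kc_*+o(c_*)$.

\medskip
\noindent{\bf Step 2: no instance is harder.}
Fix any $u$ and let $r:=(1-2\epsilon)\ell$. Let $\mathcal H$ be the event that $\max_{a\ne a^\star}S_a\ge r$. It is independent of $E_{a^\star}$.

Up to a null set, $\mathcal H$ is the disjoint union over $a\ne a^\star$ of the events that $S_a\ge r$ and $a$ alone attains this maximum. Each of these is preserved by increasing $E_a$. By Lemma~\ref{lem:prob}(b), with probability at least $e^{-G\delta}\PP(\mathcal H)$, the event $\mathcal H$ occurs and the maximizer is $\delta$-regular. Proposition~\ref{prop:select} then gives $S_w\ge(1-\epsilon)r$. By Lemma~\ref{lem:prob}(a), all strengths are at most $(1+\epsilon)L$, except with probability $n^{-\epsilon/2}$. In this case,
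\[
W=\Big(\frac{S_w}{R_w}\Big)^k\ge\chi c_*,\qquad \chi:=\Big(\frac{(1-\epsilon)(1-2\epsilon)}{1+\epsilon}\Big)^k<1 .
\]

Now condition on the complement of $\mathcal H$. With probability at least $e^{-G\delta}L^{-k(1-\epsilon)}$, the action $a^\star$ is $\delta$-regular and $S_{a^\star}\ge(1-\epsilon)\ell$. This probability exceeds $c_*$ for large $n$. In that case Proposition~\ref{prop:select} gives $S_w\ge(1-\epsilon)^2\ell\ge r$. So $w=a^\star$ and $W=1$.

Adding the two contributions and subtracting the exceptional events,
\[
\EE[W]\ge e^{-G\delta}\chi c_*\,\PP(\mathcal H)+c_*\big(1-\PP(\mathcal H)\big)-o(c_*)\ge e^{-G\delta}\chi c_*-o(c_*).
\]
Letting $\epsilon,\delta\to0$ in Steps 1 and 2 proves (a).

\medskip
\noindent{\bf Step 3: the case $k=0$.}
The probability that $|E_{a^\star}|/G\ge s$ equals $e^{-s}$ if $G=1$, and $(1+2s)e^{-2s}$ if $G=2$. Both are $1$-Lipschitz in $s$. For $c\le3/5$, let $Q(c)$ be the smaller of the two at $s=c/(1-c)^2$. For $c>3/5$, let $Q(c):=0$. Proposition~\ref{prop:gd}, with $\epsilon\to0$ after $n\to\infty$, gives
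\[
\liminf_{n\to\infty}\,\inf_u\EE[W]\ge\inf_{0<c\le1}\big[c+(1-c)Q(c)\big].
\]
The function $Q$ is nonincreasing. So on an interval $[c_1,c_2]$ the bracket is at least $c_1+(1-c_1)Q(c_2)$. Direct evaluation gives the following lower bounds.
\begin{center}
\begin{tabular}{lcccccc}
\toprule
$c_1$ & 0 & 0.30 & 0.40 & 0.45 & 0.48 & 0.50\\
$c_2$ & 0.30 & 0.40 & 0.45 & 0.48 & 0.50 & 0.52\\
\midrule
$Q(c_2)\ge$ & 0.54 & 0.32 & 0.20 & 0.13 & 0.09 & 0.06\\
bracket $\ge$ & 0.540 & 0.524 & 0.520 & 0.521 & 0.526 & 0.530\\
\bottomrule
\end{tabular}
\end{center}
For $c\ge0.52$ the bracket is at least $c$. Hence $\limsup_n\apoa_0(2,n)\le1/0.52<1.93$.

Finally, $\EE[W]\ge\EE[J(x(0))]\ge n^{-2}$ for every $n$ and $u$. So $\apoa_0(2,n)$ is finite for each $n$, and its supremum over $n$ is finite. \qed

\end{document}
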